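# Depth and noise costs of single-copy fermionic partial tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fermionic classical shadows estimate the $k$-body reduced density matrix ($k$-RDM) of an $n$-mode state from about $n^k/\varepsilon^2$ copies, using circuits whose depth grows with $n$. We determine how this count depends on depth and on noise, up to a factor of $\log n$, for fixed $k$, entrywise error $\varepsilon$, arbitrary input states, and measurements on one copy at a time. With all-to-all connectivity, one layer of Bell measurements attains the exponent $k$ for every $k$, under both the Jordan–Wigner and the ternary-tree mapping. Single-qubit measurements have exponent at least $2k$ under either. If each qubit is first depolarized at a known rate $\eta$, the best exponent over all $n$-qubit Pauli mappings and all adaptive measurements is $k[1+4\log_3\frac1{1-\eta}]$, and the one-layer protocol attains it. On a Jordan–Wigner chain with ancilla-free nearest-neighbor unitary circuits of depth $\tau n$, the optimal exponent is an integer staircase. It equals $k$ for $\tau>1/2$ and rises by one as $\tau$ falls past each of $1/2,1/6,\dots,1/(4k-2)$.

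*Introduction.*—Reduced density matrices are the main output of many fermionic simulations. Zhao, Rubin, and Miyake [1] showed that classical shadows [2] built from random Gaussian Clifford circuits estimate the $k$-RDM with $O(n^k\log n/\varepsilon^2)$ copies. This is optimal for single-copy measurements up to the logarithm [3]. Their circuits have depth $2n$, or about $n$ in a variant that uses more copies. For near-term hardware, two questions remain: how much depth does the task need, and what is the optimal cost when the qubits are noisy?

Work on depth has taken two routes. The first makes the Gaussian ensemble shallower. Matchgate 3-designs, which reproduce its variances [4], need linear depth on a chain [5] and can be formed in logarithmic depth with all-to-all connectivity [6]. Shallower random matchgate circuits suffice for short-range observables [7]. Lower bounds for designs do not, however, constrain other ways of estimating the RDM.

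The second route changes the ensemble. Majsak, McNulty, and Oszmaniec [8] reach depth $O(\sqrt n)$ on a square grid for $k\le2$. Cade *et al.* [9] observed that noncrossing Jordan–Wigner hopping terms can be measured together after one layer of gates. Clinton *et al.* [10] combined this with the schedule of Ref. [11] to measure quadratic and quartic terms in $O(n^2)$ one-layer rounds, and compared the result with qubitwise commuting groupings. This is the closest earlier work: the Jordan–Wigner upper bound of Theorem 1 is essentially theirs for $k\le2$.

Under the Jordan–Wigner mapping, low depth does not protect against noise, because some RDM elements act on all $n$ qubits. Tree mappings have logarithmic weight [12], and the noise sensitivity of several mappings is studied in Ref. [13].

Here we give a one-layer protocol for every $k$ that also works for the ternary-tree mapping. We prove that under depolarizing noise no $n$-qubit Pauli mapping and no single-copy measurement has a better exponent. We then find the exact tradeoff between depth and sample exponent for ancilla-free circuits on a Jordan–Wigner chain.

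*Fermionic RDMs and qubit mappings.*—For a set $\mu=\{\mu_1<\dots<\mu_r\}$ of Majorana labels, let
$$\Gamma_\mu=(-i)^{\binom r2}\gamma_{\mu_1}\cdots\gamma_{\mu_r}.$$
By *$k$-RDM tomography* we mean the task of Ref. [1]. Given $M$ copies of an arbitrary state $\rho$, estimate all $\operatorname{tr}(\Gamma_\mu\rho)$ of even degree at most $2k$ to within $\varepsilon\le1/5$, with probability at least $2/3$. Copies are measured one at a time, and each measurement may depend on earlier outcomes.

A *Pauli mapping* represents $\gamma_0,\dots,\gamma_{2n-1}$ by pairwise anticommuting Pauli strings on $n$ qubits. The Jordan–Wigner (JW) mapping is
$$\gamma_{2p}=Z_0\cdots Z_{p-1}X_p,\qquad \gamma_{2p+1}=Z_0\cdots Z_{p-1}Y_p .$$
For the ternary-tree mapping [12], let $3^L\le 2n+1<3^{L+1}$. Put a qubit on each internal node of the complete ternary tree of height $L$, and put the remaining *extra* qubits on distinct leaves. Label three edges below every qubit by $X,Y,Z$. The $2n+1$ maximal downward paths from the root give anticommuting strings, and any $2n$ of them serve as Majorana operators.

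*Randomized Bell measurements.*—A *Bell setting* partitions the qubits into blocks of size one or two. A single qubit is measured in $X$, $Y$, or $Z$. On a pair $(p,q)$ we measure the three commuting operators $A_p\,\sigma(A)_q$, where $A\in\{X,Y,Z\}$ and the *twist* $\sigma$ permutes these letters. This takes single-qubit Clifford gates and one layer of CNOT gates, with no ancillas.

A Pauli string is *covered* if its restriction to each block is, up to phase, the identity or a measured operator. If a random setting covers $\Gamma_\mu$ with probability $\lambda_\mu$, the shadow channel multiplies $\Gamma_\mu$ by $\lambda_\mu$, and the squared shadow norm is $1/\lambda_\mu$.

**Theorem 1.** *Let $1\le k\le n$, and use the JW or the ternary-tree mapping. There is an efficiently samplable ensemble $\mathcal U_{\rm Bell}$ of Bell settings, with pairs at arbitrary distances, such that*
$$\|\Gamma_\mu\|^2_{\rm Bell}\le C^k\binom nk$$
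*for every $\Gamma_\mu$ of even degree at most $2k$, where $C$ is an absolute constant. For fixed $k$, this gives $k$-RDM tomography with*
$$M=O(n^k\log n/\varepsilon^2).$$
*Under either mapping, adaptive single-qubit measurements require $M=\Omega(n^{2k}/\varepsilon^2)$.*

The proof is in Secs. B and C of the Supplemental Material (SM). The idea is to place the Majorana operators at the leaves of a tree. Any $2k$ leaves pair up at $k$ nodes, where branches containing an odd number of them meet. A node with $s$ leaves below it "fires" with probability about $ks/n$ and then picks one of about $s$ matchings of those leaves. It therefore makes a prescribed pair with probability about $k/n$, whatever its size. Firing is rare enough that the other nodes cost only a factor $e^{-O(k)}$.

*Optimality in the presence of noise.*—Suppose that before measurement each qubit is independently replaced by the maximally mixed state with known probability $\eta$. The targets remain the noiseless expectation values. We may choose both the mapping and the measurement.

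**Theorem 2.** *Fix $k\ge1$ and $0\le\eta<1$, and set*
$$\alpha=k\Big(1+4\log_3\frac1{1-\eta}\Big).$$
*For every $n$-qubit Pauli mapping, single-copy $k$-RDM tomography under this noise requires*
$$M=\Omega(n^{\alpha}/\varepsilon^2),$$
*even with adaptivity, ancillas, and noiseless measurement circuits of any depth. The constant does not depend on the mapping. The ternary-tree mapping with $\mathcal U_{\rm Bell}$ achieves $M=O(n^\alpha\log n/\varepsilon^2)$.*

For example, the optimal exponent for the 2-RDM at $\eta=1\%$ is about $2.07$. Known small Pauli errors in the gates and readout of our protocol raise its exponent by only $O(k)$ times their rate.

The lower bound (SM, Sec. D) rests on the fact that degree-$2k$ operators have mean weight at least $2k\log_3(2n)-O_k(1)$ in every Pauli mapping. Jiang *et al.* [12] proved the degree-one bound. The discussion of Pauli shadows in Ref. [1] treats these weights as additive. Products can cancel, so this needs proof, and we show that the mean falls short of the additive estimate by at most a constant.

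*Nearest-neighbor circuits.*—Now place the JW qubits in order on a chain. A *depth-$d$ measurement* consists of $d$ layers of arbitrary nearest-neighbor two-qubit gates, followed by computational-basis readout. Single-qubit gates are free. There are no ancillas or mid-circuit measurements.

**Theorem 3.** *Fix $k\ge1$. Let $d/n\to\tau\ge0$, where $\tau$ is none of $\frac12,\frac16,\dots,\frac1{4k-2}$, and let $j$ be the number of these $k$ values that exceed $\tau$. The optimal number of copies for $k$-RDM tomography with noiseless, adaptively chosen depth-$d$ measurements on the JW chain satisfies*
$$\Omega(n^{k+j}/\varepsilon^2)\le M\le O(n^{k+j}\log n/\varepsilon^2).$$

The proof is in Sec. E of the SM. For small $k$ the exponents are as follows.

| $d/n$ | 1-RDM | 2-RDM | 3-RDM |
|---|---|---|---|
| above $1/2$ | 1 | 2 | 3 |
| between $1/6$ and $1/2$ | 2 | 3 | 4 |
| between $1/10$ and $1/6$ | 2 | 4 | 5 |
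| below $1/10$ | 2 | 4 | 6 |

Reference [1] halves the depth from $2n$ to about $n$ at constant cost. Theorem 3 shows that in this model it can be nearly halved once more, and that going further costs a full factor of $n$. Below the last threshold, no circuit has a better exponent than measuring each RDM element separately.

The steps come from counting light cones. When $2j$ regions have disjoint light cones, an operator with an odd number of Majorana factors in each forces $j$ pairs to span different regions. Each such pair costs $n^2$ instead of $n$. The same argument applies to grids.

**Corollary 4.** *Fix $k$ and $D$. Consider ancilla-free nearest-neighbor unitary circuits on a $D$-dimensional cubic grid whose JW order fills one hyperplane after another. Depth $O(n^{1/D})$ suffices for $M=O(n^k\log n/\varepsilon^2)$. Depth at most $\tau n^{1/D}$, with fixed $\tau<1/(4k-2)$, forces $M=\Omega(n^{2k}/\varepsilon^2)$.*

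*Conclusions.*—With long-range gates, one entangling layer gives the optimal single-copy exponent for every fixed $k$. With the ternary-tree mapping, it remains optimal among $n$-qubit Pauli mappings under depolarizing noise. On an ancilla-free JW chain, the exponent is fixed by how many disjoint light cones fit on the device.

We have not optimized constants: the proof gives $C=146$ for JW and $C<2000$ for the ternary tree. Our guarantees are entrywise, and we do not claim the variance bounds that Gaussian shadows have for sums of monomials or for overlaps [4,14]. The lower bounds concern arbitrary states, and a promise of small particle number allows fewer copies [15]. The threshold values of $\tau$, chains with ancillas, and noisy mappings with redundant qubits remain open.

# Supplemental Material

## A. Additional notation

Outside Sec. B, implied constants may depend on $k$, $\eta$, $\tau$, and $D$, and $n$ is large. We write $\langle O\rangle=\langle\phi|O|\phi\rangle$ for a unit vector $\phi$, and $w_\mu$ for the number of qubits on which $\Gamma_\mu$ acts nontrivially.

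We build settings by assigning qubits to blocks, and never revise an assignment. A string is covered by a partial assignment if it is trivial on the unassigned qubits and is covered on each block. Products of covered strings are covered. Qubits that are unassigned at the end are measured in $Z$.

## B. Computations with the Bell ensemble

### B.1 The firing process

Consider a rooted tree with $N$ leaves, where leaf $a$ carries a Pauli string $\gamma_a$. Let $|v|$ count the leaves below $v$. We assume, for $b=2$ or $b=3$:

**(T)** Every internal node has $b$ children, and one at depth $t$ has $|v|\le2Nb^{-t}$.

Visit the internal nodes from the bottom up. Node $v$ independently *fires* with probability
$$\frac{x_v}{1+x_v},\qquad x_v=\frac{k|v|}{8N}.$$
Firing assigns some qubits. All leaves are initially *live*. Sections B.2 and B.3 define firing and liveness so that the following hold.

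**(F1)** A node that does not fire changes nothing. A firing node affects the liveness only of leaves below it.

**(F2)** Let $a,a'$ be live leaves below different children of $v$. Given the past and given that $v$ fires, with probability at least $1/|v|$ the string $\gamma_a\gamma_{a'}$ becomes covered and all live leaves below the third child, if there is one, stay live.

For use in Sec. E, we allow the process to stop after the nodes of depth $t_0$. We call these nodes *cells*, and assume that every leaf lies below one.

**Lemma 5.** *Let $S$ be a set of at most $2k$ leaves. Call a node odd if an odd number of elements of $S$ lie below it. Then $S$ splits into $k_1$ pairs and one "survivor" in each odd cell, in such a way that with probability at least*
$$\Big(\frac k{8N}\Big)^{k_1}e^{-2.21k}$$
*the product of each pair is covered and each survivor is live.*

*Proof.* Define a survivor for each odd node from the bottom up. A leaf in $S$ is its own survivor. A node with one odd child inherits that child's survivor. A node with two or three odd children is a *junction*. It pairs the survivors of its first two odd children and inherits the third survivor, if there is one. Among the visited nodes, let $J$ be the set of junctions and $K$ the set with exactly one odd child. Then $k_1=|J|$.

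Require that no node of $K$ fires, and that every junction fires and succeeds in the sense of (F2). By induction, all survivors then stay live and all pairs are covered. A node with no odd child has no unpaired element of $S$ below it, so by (F1) its behavior is irrelevant. The required event has probability at least
$$\prod_{v\in J}\frac{x_v}{(1+x_v)|v|}\prod_{v\in K}\frac1{1+x_v}
=\Big(\frac k{8N}\Big)^{k_1}\prod_{v\in J\cup K}\frac1{1+x_v}.$$

We bound the contribution of depth $t$ to $\sum_{J\cup K}\ln(1+x_v)$ in two ways. There are at most $b^t$ nodes at this depth, and their $x_v$ sum to at most $k/8$. By $\ln(1+x)\le\sqrt x$ and Cauchy–Schwarz, they contribute at most $\sqrt{b^tk/8}$. Also, at most $2k$ of them lie in $J\cup K$, and (T) gives $x_v\le kb^{-t}/4$, so they contribute at most $k^2b^{-t}/2$. Hence
$$\sum_{v\in J\cup K}\ln(1+x_v)\le\sum_{b^t\le2k}\sqrt{\frac{b^tk}8}+\sum_{b^t>2k}\frac{k^2}{2b^t}
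\le\frac{k/2}{1-2^{-1/2}}+\frac k2<2.21k.\qquad\square$$

When $t_0=0$ and $|S|$ is even, there are no survivors. If also $k\le8N$, then since $8e^{2.21}<73$,
$$\Pr\Big[\prod_{a\in S}\gamma_a\text{ is covered}\Big]\ge\Big(\frac k{73N}\Big)^k.\tag{1}$$

### B.2 The Jordan–Wigner mapping

The root is the interval of all qubits. Split each interval of two or more qubits into two intervals whose sizes differ by at most one. The children of a single qubit $p$ are the leaves $2p$ and $2p+1$. Thus $N=2n$ and $b=2$. An internal node at depth $t$ has at most $\lceil n2^{-t}\rceil$ qubits and exists only if $n2^{-t}>1/2$, which gives (T).

A leaf is live while its qubit is unassigned. When $v$ fires, list its unassigned qubits as $p_0<\dots<p_{f-1}$, and do nothing if there are none. Choose $s\in\mathbb Z_f$ uniformly. Choose $\sigma$ uniformly between the identity and the exchange of $X$ and $Y$. Pair $p_i$ with $p_{i'}$, with twist $\sigma$, whenever $i\ne i'$ and $i+i'\equiv s\pmod f$. Measure the remaining unassigned qubits of $v$ in $Z$.

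Property (F1) is clear. For (F2) we use the noncrossing idea of Refs. [9,10]. The new pairs form two nested families, on the index ranges $[0,s]$ and $[s+1,f-1]$. An interval that fired earlier contains no $p_i$, so it lies wholly inside or wholly outside each new pair. The qubits strictly between the members of a new pair are therefore a union of blocks. Each of these blocks measures $Z$ or $ZZ$, so the product of $Z$ over them is covered.

If $a,a'$ lie on unassigned qubits $p_i<p_{i'}$, then
$$\gamma_a\gamma_{a'}\propto A_{p_i}Z_{p_i+1}\cdots Z_{p_{i'}-1}A'_{p_{i'}},\qquad A,A'\in\{X,Y\}.\tag2$$
This is covered when $s\equiv i+i'$ and $\sigma(A)=A'$, which has probability $1/(2f)\ge1/|v|$. If both leaves lie on $p_i$, their product is proportional to $Z_{p_i}$, and it is covered when $s\equiv2i$. This proves (F2).

By Eq. (1), $1/\lambda_\mu\le(146n/k)^k\le146^k\binom nk$.

### B.3 The ternary-tree mapping

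First consider the complete tree, with $N=3^L$ and $b=3$, for which (T) is immediate. Identify $\{X,Y,Z\}$ with $\mathbb Z_3$, so that nodes are words over $\mathbb Z_3$. The string $\gamma_a$ of the leaf $a=a_1\cdots a_L$ has the letter $a_{t+1}$ on the qubit $a_1\cdots a_t$.

A leaf is live if each qubit on its path is either unassigned or is a single-qubit block measured in the letter that the path takes there.

When a node $v$ with $|v|=3^h$ is visited, its own qubit is still unassigned. If it fires, choose $c\in\mathbb Z_3$ and $s\in\mathbb Z_3^{h-1}$ uniformly, and measure $v$ in the letter $c$. For each word $y$ of length $0\le t\le h-2$, consider the *twin* qubits
$$u=v\,(c+1)\,y,\qquad u'=v\,(c+2)\,(y+s_{\le t}),$$
with twist $\sigma(A)=A+s_{t+1}$. Treat them as follows.

- If both are unassigned, pair them with this twist.
- If one is unassigned and the other is a single-qubit block, measure the unassigned one so that the letter of $u'$ is $\sigma$ of the letter of $u$.
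- Otherwise leave them as they are.

Only qubits in the subtree of $v$ are assigned, so (F1) holds. Two live leaves below different children can be written as $a=v(c+1)y$ and $a'=v(c+2)(y+s)$ for a choice of $(c,s)$ that has probability $3^{-h}=1/|v|$.

With this choice, $\gamma_a\gamma_{a'}$ is trivial above $v$ and has the letter $c$ on $v$. Below $v$, the two paths run through twins, and their letters there are related by the twist. By liveness, each of these qubits was unassigned or already measured in the right letter. In every case the rule covers the string on both twins. The subtree below child $c$ is untouched and $v$ is measured in the letter $c$, so the live leaves of that subtree stay live. This proves (F2).

For general $n$, also measure each extra qubit in an independent uniform Pauli basis. An operator of even degree at most $2k$ is a product of two strings. One has weight at most $2k$ on the extra qubits. The other is a product of an even number, at most $2k$, of leaf strings of the complete tree. Since $n/2<N\le3n$, Eq. (1) gives
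$$1/\lambda_\mu\le9^k(219n/k)^k\le1971^k\binom nk.$$

### B.4 The estimator

Estimate each $\operatorname{tr}(\Gamma_\mu\rho)$ by averaging its readings over the shots that cover it. Given the settings, these readings are independent and unbiased. Suppose they are bounded by $B$, where $B=1$ without noise, and let $\lambda=\min_\mu\lambda_\mu$.

By the Chernoff bound, each operator is covered at least $M\lambda/2$ times, except with probability $e^{-M\lambda/8}$. Hoeffding's inequality and a union bound over at most $(2n)^{2k}$ operators then show that
$$M=O\Big(\frac{B^2k\log(2n)}{\lambda\varepsilon^2}\Big)\tag3$$
copies suffice. This proves the upper bounds in Theorem 1.

## C. Lower bounds for single-copy measurements

### C.1 Reduction to a testing problem

Refine each measurement so that its elements are multiples of projectors $|\phi\rangle\langle\phi|$. Refinement can only help the protocol. We call these $\phi$ *measurement vectors*. The next lemma is the argument of Refs. [3,16] with a damping factor included.

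**Lemma 6.** *Let $\nu$ be a distribution on degree-$2k$ operators, and let $\eta\ge0$ be the depolarizing rate. If every available measurement vector satisfies*
$$\mathbb E_{\mu\sim\nu}\big[(1-\eta)^{2w_\mu}\langle\Gamma_\mu\rangle^2\big]\le\Delta,$$
*then $k$-RDM tomography requires $M\ge1/(27\varepsilon^2\Delta)$.*

*Proof.* Compare the state $I/2^n$ with $(I\pm3\varepsilon\Gamma_\mu)/2^n$, where $\mu\sim\nu$ and the sign is uniform. Tomography distinguishes the two cases, so the distributions of transcripts have total variation distance at least $1/3$.

For a transcript with vectors $\phi_1,\dots,\phi_M$, put $z_t=3\varepsilon(1-\eta)^{w_\mu}\langle\phi_t|\Gamma_\mu|\phi_t\rangle$. Then $z_t^2\le1/2$, so $\ln(1-z_t^2)\ge-2z_t^2$. By Jensen's inequality, the likelihood ratio obeys
$$\mathbb E_{\mu,\pm}\prod_t(1\pm z_t)\ge\exp\Big(\frac12\sum_t\mathbb E_\mu\ln(1-z_t^2)\Big)\ge e^{-9\varepsilon^2M\Delta}.$$
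The total variation distance is therefore at most $9\varepsilon^2M\Delta$. $\square$

### C.2 Sums of squared correlators

Part (a) below is the known bound on the commutation index [17]. We include a short proof for completeness.

**Lemma 7.** *For $m$ Majorana operators and any unit vector $\phi$:*

*(a) $W_r:=\sum_{|\mu|=r}\langle\Gamma_\mu\rangle^2=O_r(m^{r/2})$.*

*(b) For odd $r$, the Gram matrix $G_{\mu\mu'}=\langle\Gamma_\mu\Gamma_{\mu'}\rangle$ of the degree-$r$ operators has norm $O_r(m^{(r-1)/2})$.*

*Proof.* (a) The operators $\gamma_a\otimes\gamma_a$ commute and square to one, so in the state $\phi\otimes\phi$ they define random signs. Let $e_r$ be the $r$th elementary symmetric polynomial of these signs. Then
$$\mathbb E\,e_r=(-1)^{\binom r2}W_r,\qquad e_1e_r=(r+1)e_{r+1}+(m-r+1)e_{r-1}.$$
The recurrence shows that $r!\,e_r/m^{r/2}$ is a monic polynomial of degree $r$ in $y=e_1/\sqrt m$, with coefficients bounded in terms of $r$ alone.

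Take the least $s\ge r$ with $s\equiv2\pmod4$. The polynomial of degree $s$ is at least $y^s/2-O_s(1)$, and its mean is nonpositive because $\binom s2$ is odd. Thus $\mathbb E\,y^s=O_s(1)$. All lower moments of $y$ are then bounded, and (a) follows.

(b) It suffices to bound $\|H\phi\|^2$ for $H=\sum_{|\mu|=r}h_\mu\Gamma_\mu$ with $h$ real and $\|h\|=1$. Complex coefficients cost at most a factor of two.

Disjoint operators of odd degree anticommute, so their products cancel in $H^2$. Hence $H^2=\sum_\xi g_\xi\Gamma_\xi$, where $|\xi|=2s$ and $0\le s\le r-1$. For $|\beta|=s$, let $u_\beta=(\sum_{\mu\supseteq\beta}h_\mu^2)^{1/2}$. Applying Cauchy–Schwarz to the indices shared by the two factors gives
$$|g_\xi|\le\sum_{\beta\sqcup\beta'=\xi}u_\beta u_{\beta'}.$$
Consequently
$$\sum_{|\xi|=2s}g_\xi^2\le\binom{2s}s\Big(\sum_\beta u_\beta^2\Big)^2=\binom{2s}s\binom rs^2.$$
By (a) and Cauchy–Schwarz, $\langle H^2\rangle\le O_r(1)\sum_{s\le r-1}\sqrt{W_{2s}}=O_r(m^{(r-1)/2})$. $\square$

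Lemmas 6 and 7(a), with $\nu$ uniform, recover the bound $M=\Omega(n^k/\varepsilon^2)$ of Ref. [3].

### C.3 Independent regions

**Lemma 8.** *Let $1\le j\le k$, and let $I_1,\dots,I_{2j}$ be disjoint sets of $\Omega(n)$ Majorana labels each. Suppose that every measurement vector satisfies*
$$\langle E_1\cdots E_{2j}\rangle=\langle E_1\rangle\cdots\langle E_{2j}\rangle\tag4$$
*whenever each $E_i$ is an even product of Majorana operators from $I_i$. Then $k$-RDM tomography requires $M=\Omega(n^{k+j}/\varepsilon^2)$.*

*Proof.* Let $F$ consist of the sets $\mu=\mu^1\cup\dots\cup\mu^{2j}$ with $\mu^i\subseteq I_i$, $|\mu^1|=2(k-j)+1$, and $|\mu^i|=1$ for $i>1$. Then $|F|=\Omega(n^{2k})$. After changing signs, which does not affect squared expectations, we may write $\Gamma_\mu=c\,\Gamma_{\mu^1}\cdots\Gamma_{\mu^{2j}}$ with a phase $c$ independent of $\mu$.

These operators are odd in each region, so Eq. (4) does not apply to them. It does apply to their pairwise products. An even operator in one region commutes with all Majorana operators of the other regions, so
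$$\Gamma_\mu\Gamma_{\mu'}=\Gamma_\mu^\dagger\Gamma_{\mu'}=\prod_i\big(\Gamma_{\mu^i}\Gamma_{\mu'^i}\big).$$
By Eq. (4), the Gram matrix of $F$ is the tensor product $G=G_1\otimes\dots\otimes G_{2j}$ of the regional Gram matrices. Lemma 7(b) gives $\|G\|=O(n^{k-j})$.

Set $h_\mu=\langle\Gamma_\mu\rangle$ and $H=\sum_{\mu\in F}h_\mu\Gamma_\mu$. Then
$$\|h\|^4=\langle H\rangle^2\le\langle H^2\rangle\le\|G\|\,\|h\|^2.$$
So $\sum_{\mu\in F}\langle\Gamma_\mu\rangle^2=O(n^{k-j})$. Apply Lemma 6 with $\nu$ uniform on $F$ and $\Delta=O(n^{-k-j})$. $\square$

Adaptive single-qubit measurements have product measurement vectors. Under JW, take the labels of $2k$ disjoint intervals of $\Omega(n)$ qubits. Under the ternary-tree mapping, take the labels below $2k$ distinct nodes of depth $\lceil\log_32k\rceil$. In both cases an even product from one set is supported within its own interval or subtree. Thus Eq. (4) holds with $j=k$, which completes the proof of Theorem 1.

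## D. Bounds under depolarizing noise

### D.1 The mean weight in an arbitrary mapping

**Lemma 9.** *Let $P_1,\dots,P_m$ be pairwise anticommuting Pauli strings, let $r\ge2$ be even, and let $m\ge7r$. The product over a uniformly random $r$-subset has mean weight at least $r\log_3m-O_r(1)$.*

*Proof.* We ignore phases. Let $R$ be the string whose letter on each qubit is a most frequent letter among the $P_i$, counting $I$ as a letter. Put $Q_i=RP_i$. Since $r$ is even, products of $r$ strings are unchanged.

Let $\delta_q$ be the fraction of the $Q_i$ that are nontrivial on qubit $q$. Number the qubits so that $3/4\ge\delta_1\ge\delta_2\ge\cdots$. We first claim that for every $h\ge0$,
$$\sum_{q>h}\delta_q\ge\log_3\frac m{4h+2}.\tag5$$

Choose a uniform Pauli basis on the qubits $q>h$. Call $Q_i$ *compatible* if its restriction to these qubits is diagonal in that basis. Divide the strings into two classes according to whether $P_i$ commutes with $R$. Within a class the $Q_i$ pairwise anticommute. Compatible strings commute on the qubits $q>h$, so within a class they anticommute on the first $h$ qubits. There are at most $2h+1$ pairwise anticommuting strings on $h$ qubits, so at most $4h+2$ strings are compatible.

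If $t_i$ is the weight of $Q_i$ on the qubits $q>h$, taking expectations gives $\sum_i3^{-t_i}\le4h+2$. The mean of $t_i$ is $\sum_{q>h}\delta_q$, so Jensen's inequality gives Eq. (5).

Next, the random product is nontrivial on $q$ whenever exactly one of its factors is. This has probability
$$r\delta_q\prod_{i=1}^{r-1}\Big(1-\frac{\delta_qm-1}{m-i}\Big)\ge r\delta_q\Big(1-\frac76\delta_q\Big)^{r-1}\ge r\delta_q\max\{8^{-r},\,1-2r\delta_q\}.\tag6$$
Let $h$ be the largest index with $\delta_h\ge h^{-2/3}$, or zero if there is none. Then
$$\sum_{q\le h}\delta_q\ge h^{1/3},\qquad\sum_{q>h}\delta_q^2\le\sum_{q\ge1}q^{-4/3}<4.$$
Use the first alternative in Eq. (6) for $q\le h$ and the second for $q>h$. By Eq. (5), the mean weight is at least
$$r\big[\log_3m+8^{-r}h^{1/3}-\log_3(4h+2)-8r\big].$$
The expression $8^{-r}h^{1/3}-\log_3(4h+2)$ is bounded below over $h\ge0$ by a constant depending only on $r$. $\square$

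### D.2 Proof of Theorem 2

For the lower bound, choose
$$\nu(\mu)=\frac{(1-\eta)^{-2w_\mu}}{\mathcal Z},\qquad \mathcal Z=\sum_{|\mu|=2k}(1-\eta)^{-2w_\mu}.$$
By Lemma 7(a), Lemma 6 applies to all measurement vectors with $\Delta=O(n^k)/\mathcal Z$. Jensen's inequality and Lemma 9 give
$$\mathcal Z\ge\binom{2n}{2k}(1-\eta)^{-4k\log_3(2n)+O(1)}=\Omega(n^{k+\alpha}).$$
Hence $M=\Omega(n^\alpha/\varepsilon^2)$, uniformly in the mapping.

For the upper bound, every target in the ternary-tree mapping has weight at most $w=2k(L+1)=2k\log_3n+O(1)$. Dividing each reading by $(1-\eta)^{w_\mu}$ makes it unbiased and bounded by $B=(1-\eta)^{-w}$. Since $B^2=O(n^{\alpha-k})$, Eq. (3) gives the claim. $\square$

Suppose that each block also suffers independent Pauli gate and readout errors with a known distribution and total probability at most $\eta'<1/2$. The mean of a reading is then multiplied by a further known factor of at least $(1-2\eta')^w$. Dividing by this factor proves the same upper bound with $1-\eta$ replaced by $(1-\eta)(1-2\eta')$.

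## E. Nearest-neighbor bounds

### E.1 The lower bound in Theorem 3

The case $j=0$ was noted after Lemma 7. For $j\ge1$ we have $(2j-1)\,2\tau<1$. The chain therefore contains $2j$ intervals of $\Omega(n)$ qubits at pairwise distance greater than $2d$.

An even Majorana product from one interval is supported on that interval. Conjugation by a depth-$d$ circuit $U$ extends its support by at most $d$ on each side, so the supports stay disjoint. The measurement vectors are $U^\dagger|z\rangle$ with $|z\rangle$ a product state. Thus Eq. (4) holds, and Lemma 8 applies.

### E.2 The upper bound in Theorem 3

By Eq. (3), it suffices to cover every target with probability $\Omega(n^{-k-j})$.

If $j=k$, measure each qubit independently in $X$ or $Y$ with probability $1/(2n)$ each, and otherwise in $Z$. A target has at most $2k$ letters equal to $X$ or $Y$. It is therefore covered with probability at least $(2n)^{-2k}(1-1/n)^n$.

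Now let $j<k$, so that $(2j+1)\,2\tau>1$. Fix $\delta>0$ with $(2j+1)(2\tau-2\delta)>1$, and set $\ell=2d-34k$. For large $n$ we have $\ell\ge(2\tau-\delta)n\ge\delta n$. We construct Bell settings whose pairs span at most $\ell$ qubits, and then implement them in depth $d$.

*The settings.* Run the process of Sec. B.2, stopping at a constant depth $t_0$ where the cells have at most $\delta n$ qubits. A *plan* consists of pairwise disjoint *links* and *marks*. A link is a run of consecutive cells with at most $\ell$ qubits in total, and a mark is a single cell. The number of plans is bounded independently of $n$. Choose one uniformly.

Apply the firing rule of Sec. B.2 to each link. In each mark, choose a uniform qubit and a uniform letter from $\{X,Y\}$. Measure that qubit in that letter if it is unassigned.

*The covering probability.* Fix a target. By Lemma 5, with probability $\Omega(n^{-k_1})$ its $k_1$ pairs inside cells are covered and each odd cell has a live survivor.

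Scan the odd cells from left to right. If the run from the current odd cell through the next one has at most $\ell$ qubits, make it a link and move past both. Otherwise, or if there is no next odd cell, mark the current cell. This gives a plan with $k_2$ links and an even number $2j'$ of marks, where $k_1+k_2+j'\le k$.

The left ends of successive marks are more than $\ell-\delta n\ge(2\tau-2\delta)n$ apart. By the choice of $\delta$, the chain cannot hold $2j+2$ marks, so $j'\le j$.

This plan is chosen with constant probability. As in Sec. B.2, each link covers the product of its two survivors with probability at least $1/(2n)$. Each mark picks the qubit of its survivor and any prescribed letter with probability at least $1/(2n)$.

Pair the marked survivors consecutively, and prescribe the letters in Eq. (2). No fired interval or link contains a marked survivor. The qubits between two consecutive marked survivors are therefore a union of blocks that measure $Z$ or $ZZ$, and these products are covered too. Altogether, the target is covered with probability
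$$\Omega(n^{-k_1-k_2-2j'})=\Omega(n^{-k-j}).$$

*The circuit.* In this event, call a Bell pair *essential* if it joins the two endpoints of one of the target's factors in Eq. (2). There are at most $k$ essential pairs. Every other pair is used only for its value of $ZZ$, so it may be replaced by two $Z$ measurements.

Cut the chain into segments with lengths in $[4k,8k)$. Permute the qubits of each segment uniformly at random, using ordinary swaps and at most $8k$ layers of odd–even transposition sort. With probability at least $((8k)!)^{-2k}$, both of the following hold for every essential pair:

- Its left member lands on an even site among the first $2k$ sites of its segment.
- Its right member lands on an odd site among the last $2k$ sites of its segment.

The pair then occupies an even site $p$ and an odd site $q$ with $0<q-p\le\ell+16k$.

Now run $d-8k$ layers of the odd–even swap network (cf. Ref. [18]), in which layer $t$ swaps sites $(i,i+1)$ for all $i\equiv t-1\pmod2$. The qubit at $p$ moves right and the qubit at $q$ moves left, each by one site per layer. They enter the same gate in layer
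$$\frac{q-p+1}2\le\frac{\ell+16k+1}2\le d-8k.$$

Whenever the members of a Bell pair first enter the same gate, combine the swap with the rotation to their Bell basis. Read pairs that never meet in $Z$, and read single-qubit blocks in their assigned letters. This circuit does not depend on the target and has depth at most $d$. With constant probability it retains all essential pairs, which proves Theorem 3. $\square$

### E.3 Proof of Corollary 4

Any permutation of the grid can be performed with $O(n^{1/D})$ layers of nearest-neighbor swaps [19]. Use this to make each Bell pair adjacent along a Hamiltonian path, and apply Theorem 1.

For the lower bound, choose $2k$ slabs of consecutive hyperplanes, each with $\Omega(n)$ qubits, at pairwise distance greater than twice the depth. Each slab is a JW interval, so the argument of Sec. E.1 applies with $j=k$. $\square$

## References

[1] A. Zhao, N. C. Rubin, and A. Miyake, Phys. Rev. Lett. **127**, 110504 (2021).

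[2] H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).

[3] R. King, D. Gosset, R. Kothari, and R. Babbush, PRX Quantum **6**, 010336 (2025).

[4] K. Wan, W. J. Huggins, J. Lee, and R. Babbush, Commun. Math. Phys. **404**, 629 (2023).

[5] M. West *et al.*, arXiv:2506.16005; L. Grevink *et al.*, arXiv:2506.23925; M. West, M. Cerezo, and M. Larocca, arXiv:2608.13528.

[6] M. West, M. Cerezo, and M. Larocca, arXiv:2609.26677.

[7] K. Bian and B. Wu, arXiv:2501.09574.

[8] J. Majsak, D. McNulty, and M. Oszmaniec, arXiv:2402.19230.

[9] C. Cade, L. Mineh, A. Montanaro, and S. Stanisic, Phys. Rev. B **102**, 235122 (2020).

[10] L. Clinton *et al.*, arXiv:2205.15256, Sec. 5.4.

[11] X. Bonet-Monroig, R. Babbush, and T. E. O'Brien, Phys. Rev. X **10**, 031064 (2020).

[12] Z. Jiang, A. Kalev, W. Mruczkiewicz, and H. Neven, Quantum **4**, 276 (2020).

[13] G. González-García, F. M. Gambetta, and R. A. Santos, arXiv:2603.22141.

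[14] M. West, S. Y. Chang, L. Coffman, M. Larocca, and M. Cerezo, arXiv:2609.40173.

[15] G. H. Low, arXiv:2208.08964; Y. Koizumi, K. Wada, T. P. Takama, and N. Yoshioka, arXiv:2606.30601.

[16] S. Chen, J. Cotler, H.-Y. Huang, and J. Li, "Exponential separations between learning with and without quantum memory," FOCS 2021.

[17] M. B. Hastings and R. O'Donnell, "Optimizing strongly interacting fermionic Hamiltonians," STOC 2022; W. Linz, "$L$-systems and the Lovász number" (2024); E. R. Anschuetz, C.-F. Chen, B. T. Kiani, and R. King, "Strongly interacting fermions are non-trivial yet non-glassy" (2024).

[18] I. D. Kivlichan *et al.*, Phys. Rev. Lett. **120**, 110501 (2018).

[19] N. Alon, F. R. K. Chung, and R. L. Graham, SIAM J. Discrete Math. **7**, 513 (1994).
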